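# How Much Can a Network Outperform Its Fusion Center? Sharp Limits for Learning Under Subspace Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed feasible combination matrix, distributed learning under subspace constraints attains the centralized mean-square deviation (MSD) as the step-size vanishes. We ask how much better than the centralized solution a network can be when its matrix is selected for the step-size in use. Let $\kappa$ be the condition number of the problem. Symmetric matrices gain nothing. Non-expansive matrices reduce the MSD by a factor of at most $1+\frac14\ln\kappa$, and the constant $\frac14$ is optimal. Doubly-stochastic matrices already achieve a factor of order $\ln\kappa$. Over all feasible matrices, the supremum of the factor is exactly $(1+\sqrt\kappa)/2$. These gains require essentially no loss in convergence rate. The bounds hold for every topology and subspace, and for general smooth convex costs.

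## I. Introduction

Performance studies of distributed inference usually take a fusion center as their reference, and regard a strategy as successful when it does equally well. This paper examines whether that reference is a true limit.

We work in the setting of Nassif, Vlaski, and Sayed [1], [2]. Each of $N$ agents has a convex cost $J_k(w_k)$. With $w=\mathrm{col}\{w_1,\ldots,w_N\}\in\mathbb R^M$, the network seeks
$$
w^o=\arg\min_{w\in\mathcal R(U)}J(w),\qquad J(w)\triangleq\sum_{k=1}^NJ_k(w_k),\tag{1}
$$
where $U$ is $M\times P$ with orthonormal columns. Scalar consensus is the case $M=N$, $U=\mathbb 1/\sqrt N$. The agents take a stochastic gradient step and combine the results:
$$
w_i=A\big(w_{i-1}-\mu\widehat{\nabla J}(w_{i-1})\big).\tag{2}
$$
The matrix $A$ is *feasible* if its blocks vanish between distinct agents that are not neighbors, and
$$
AU=U,\qquad U^\top A=U^\top,\qquad \rho(A-UU^\top)<1.\tag{3}
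$$
The centralized solution is (2) with $A=UU^\top$. Performance is measured by
$$
\mathrm{MSD}(A,\mu)\triangleq\limsup_{i\to\infty}\tfrac1N\,\mathbb E\|w^o-w_i\|^2.
$$

Let $H$ and $S$ be the Hessian and the gradient noise covariance at $w^o$, and put $\bar H=U^\top HU$ and $\bar S=U^\top SU$. It is shown in [2, Theorem 2] that every fixed feasible $A$, including the centralized one, satisfies $\mathrm{MSD}(A,\mu)=\mathrm{MSD}_c+o(\mu)$, where
$$
\mathrm{MSD}_c\triangleq\frac{\mu}{2N}\mathrm{Tr}(\bar H^{-1}\bar S).\tag{4}
$$
The design of $A$ is then restricted in [2, Sec. III] to Hermitian matrices, which makes it a convex problem. Since (4) does not involve $A$, this restriction appears to cost nothing in steady state.

However, (4) is obtained by fixing $A$ and then letting $\mu\to0$, whereas a designer knows $\mu$ when choosing $A$. We therefore interchange the two operations. The *gain* of a class $\mathcal C$ of feasible matrices is
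$$
G(\mathcal C)\triangleq\limsup_{\mu\to0}\ \sup_{A\in\mathcal C}\ \frac{\mathrm{MSD}_c}{\mathrm{MSD}(A,\mu)}.
$$
We determine how large it can be in terms of
$$
\kappa\triangleq\delta/\nu,\qquad \delta\triangleq\|H\|,\qquad \nu\triangleq\lambda_{\min}(\bar H).
$$
Table I summarizes the answer. Section II proves the bounds, and Section III constructs scalar consensus problems that achieve the last column. Section III also shows that doubly-stochastic weights can outperform the fusion center on every connected topology other than a tree. Section IV gives a small example.

**Table I.** Largest gain over the centralized solution ($c>0$ is an absolute constant).

| Combination matrices | Bound for every problem | Achievable gain |
|---|---|---|
| Symmetric | $1$ | $1$ |
| Doubly stochastic | $1+\frac14\ln\kappa$ | $c\ln\kappa$ |
| Non-expansive, $\lVert A\rVert\le1$ | $1+\frac14\ln\kappa$ | $(\frac14-o(1))\ln\kappa$ |
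| All feasible | $\frac12(1+\sqrt\kappa)$ | arbitrarily close to the bound |

For consensus problems, first-order agreement with the centralized solution is established in [3]–[5]. The prevailing view, as summarized in [6], is that a network can at best match that solution. The closest earlier results to the contrary are those of Zhao and Sayed [7] and Towfic, Chen, and Sayed [8], who obtain improvements with left-stochastic matrices. Such matrices give up the second condition in (3), and so minimize a reweighted sum of the costs. The advantage found in [9] concerns communication time. To our knowledge, neither a first-order gain under (3) nor a limit on such gains has been reported.

Several ideas from other areas are relevant. Non-reversible dynamics are known to accelerate sampling [10], [11]. An accretive operator and its adjoint can have incomparable square roots [12], and the disparity found below between $A$ and $A^\top$ is of a similar nature. Our proofs use completion of squares from linear-quadratic control [13], the orthonormal all-pass cascade [14], and separation of time scales [15].

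*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, with norm $\|\cdot\|_F$. Data are real. Complex data are covered by separating real and imaginary parts, which turns Hermitian matrices into symmetric ones and preserves spectral norms.

## II. Stochastic performance limits

### A. Modeling assumptions

We use the conditions of [2], with conditioning on the entire past $\mathcal F_{i-1}$. The initial iterate is deterministic, $\tilde w_i\triangleq w^o-w_i$, and $\beta,\gamma$ are positive constants.

**Assumption 1** *(Costs).* The costs are convex and twice differentiable with bounded Hessians. The matrix $U^\top\nabla^2J(w)U$ is uniformly positive definite, and $\|\nabla^2J(w)-H\|\le\beta\|w-w^o\|$.

**Assumption 2** *(Gradient noise).* The noise $s_i\triangleq\nabla J(w_{i-1})-\widehat{\nabla J}(w_{i-1})$ satisfies
$$
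\mathbb E[s_i|\mathcal F_{i-1}]=0,\qquad \mathbb E[\|s_i\|^4|\mathcal F_{i-1}]\le\beta(1+\|\tilde w_{i-1}\|^4).
$$
Its conditional covariance is $R_i(w_{i-1})$, where the deterministic block-diagonal functions $R_i$ satisfy $R_i(w^o)\to S$, and $\|R_i(w)-R_i(w^o)\|\le\beta\|w-w^o\|^\gamma$ in a fixed neighborhood of $w^o$. Moreover, $\bar S\ne0$.

### B. Impulse-response model

Let $b=\nabla J(w^o)$ and $c_i=\nabla J(w_i)-b+H\tilde w_i$. Then
$$
\tilde w_i=A\big[(I-\mu H)\tilde w_{i-1}+\mu c_{i-1}+\mu b-\mu s_i\big].\tag{5}
$$
The long-term model of [2] drops $c_{i-1}$, at the price of an error whose constants depend on $A$. We need an approximation that is uniform in $A$. It is obtained by correlating the error with the past noise.

**Lemma 1** *(Uniform linearization).* Let Assumptions 1 and 2 hold. Let $\mu\to0$ along a sequence, with feasible matrices $A=A_\mu$ such that $D\triangleq N\,\mathrm{MSD}(A,\mu)=O(\mu)$. Fix $\theta>0$ and put $F=S(S+\theta I)^{-1/2}$. For small $\mu$ there are matrices $F_\mu$, $Y_\ell$, $C_\ell$ $(\ell\ge0)$ such that
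$$
Y_0=AF_\mu,\qquad Y_{\ell+1}=A\big[(I-\mu H)Y_\ell+\mu C_\ell\big],\tag{6}
$$
$$
\mu\sum_\ell\|Y_\ell\|_F^2\le D/\mu,\qquad \mu\sum_\ell\|C_\ell\|_F^2\to0,\qquad F_\mu\to F.\tag{7}
$$
If also $\|A\|\le1$, then $D/\mu\ge\mathcal E(A)-o(1)$, where
$$
\mathcal E(A)\triangleq\mu\sum_{\ell\ge0}\big\|\big(A(I-\mu H_\theta)\big)^\ell AF\big\|_F^2,\qquad H_\theta\triangleq\theta I+(1-\theta\mu)H.\tag{8}
$$

*Proof.* See Appendix A. ∎

### C. Bounds on the gain

Expression (4) equals $\frac\mu N\mathrm{Tr}(X\bar S)$, where $X$ solves the Lyapunov equation $\bar HX+X\bar H=I$. A Riccati inequality takes the place of this equation when $A$ may depend on $\mu$.

**Theorem 1** *(Arbitrary feasible matrices).* Let Assumptions 1 and 2 hold. Put $\Psi=U^\top H^2U-\bar H^2$, and let $X\succeq0$ satisfy
$$
\bar HX+X\bar H+X\Psi X\preceq I.\tag{9}
$$
Then, uniformly over feasible $A$,
$$
\mathrm{MSD}(A,\mu)\ge\frac\mu N\mathrm{Tr}(X\bar S)-o(\mu).\tag{10}
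$$
In particular, every class of feasible matrices has gain at most $(1+\sqrt\kappa)/2$.

*Proof.* See Appendix B. ∎

**Theorem 2** *(Non-expansive matrices).* Let Assumptions 1 and 2 hold. Uniformly over feasible $A$ with $\|A\|\le1$,
$$
\mathrm{MSD}(A,\mu)\ge\frac{1-o(1)}{1+\frac14\ln\kappa}\,\mathrm{MSD}_c,\tag{11}
$$
$$
\mathrm{MSD}(A,\mu)\,\mathrm{MSD}(A^\top,\mu)\ge(1-o(1))\,\mathrm{MSD}_c^2.\tag{12}
$$

*Proof.* See Appendix C. ∎

Doubly-stochastic matrices and symmetric feasible matrices are non-expansive. By (12), if such a network beats the fusion center by some factor, then the reversed network loses by at least that factor. Taking $A=A^\top$ shows that symmetric matrices have gain at most one.

If $\mathcal R(U)$ is invariant under $H$, as in consensus with identical Hessians, then $\Psi=0$ and Theorem 1 rules out any gain. When the Hessians differ, an asymmetric matrix can route the error toward the agents of high curvature, where it is removed fastest.

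## III. Finding combination matrices that achieve the gains

### A. Clustered networks

Our networks consist of clusters that average quickly within themselves and exchange information at a rate of order $\mu$. Their behavior is described by a small continuous-time system.

A *reduced model* of order $n$ consists of a unit vector $u\in\mathbb R^n$, a nonzero noise direction $z$, a matrix $H_0\succeq0$ with $\nu=u^\top H_0u>0$, and a matrix $L$ with $Lu=L^\top u=0$. The other $n-1$ eigenvalues of $L$, and all eigenvalues of $K\triangleq H_0+L$, must have positive real parts. The condition number of the model is $\|H_0\|/\nu$. Its gain and relative rate are
$$
g\triangleq\frac{(u^\top z)^2}{2\nu\int_0^\infty\|e^{-tK}z\|^2dt},\qquad \alpha\triangleq\frac1\nu\min\mathrm{Re}\,\lambda(K).\tag{13}
$$

Suppose that $u_j=\sqrt{N_j/N}$ with positive integers $N_j$, that $H_0=\mathrm{diag}\{h_j\}$, and that $z$ is a multiple of the $j_0$-th coordinate vector. We associate with the model a scalar consensus problem on $n$ connected clusters of sizes $N_j$. Agents in cluster $j$ have cost $h_jw_k^2/2$. Agents in cluster $j_0$ have independent standard Gaussian gradient noise, and the others have none. This problem has the same $\nu$ and condition number as the model.

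Let $E$ be the $N\times n$ matrix of normalized cluster indicators. Let $W$ be symmetric and doubly stochastic, with positive weights on self-loops and on links within clusters, and zero weights elsewhere.

**Lemma 2** *(Realization).* Let $\tilde L$ respect the topology, with $\tilde L\mathbb 1=\tilde L^\top\mathbb 1=0$ and $E^\top\tilde LE=L$. Then $A_\mu=W-\mu\tilde L$ is feasible for small $\mu$, and
$$
\frac{\mathrm{MSD}_c}{\mathrm{MSD}(A_\mu,\mu)}\to g,\qquad \rho\big(A_\mu(I-\mu H)\big)=1-\alpha\nu\mu+o(\mu).\tag{14}
$$
For small $\mu$, the matrix $A_\mu$ is non-expansive if $L+L^\top$ is positive definite on $u^\perp$. It is doubly stochastic if the entries of $\tilde L$ between different clusters are nonpositive.

*Proof.* See Appendix D. ∎

One suitable choice is $\tilde L=\Gamma L\Gamma^\top$, where the $j$-th column of $\Gamma$ is $\sqrt{N_j}$ times the indicator of a single gateway agent in cluster $j$. Each cluster can then be a path, with further links only between gateways.

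### B. Achievable gains

The centralized recursion has spectral radius $1-\nu\mu$, which corresponds to $\alpha=1$. We track $\alpha$ because the MSD can always be lowered by adapting more slowly.

**Theorem 3** *(Sharpness).* Let $0<\varepsilon<1$. In each case below there are a scalar consensus problem with condition number at most $\kappa$, a topology, and feasible matrices $A_\mu$ satisfying (14).

(a) For every $\kappa>1$, the topology is a tree plus one link, and
$$g\ge(1-\varepsilon)\frac{1+\sqrt\kappa}2,\qquad \alpha\ge(1-\varepsilon)\sqrt\kappa.$$

(b) For all sufficiently large $\kappa$, the matrices are non-expansive, and
$$g\ge\frac{1-\varepsilon}4\ln\kappa,\qquad\alpha>1.$$

(c) For all sufficiently large $\kappa$, the matrices are doubly stochastic, and
$$g\ge c_0\,\varepsilon\ln\kappa,\qquad\alpha\ge1-\varepsilon,$$
where $c_0>0$ is an absolute constant.

*Proof.* See Appendix E. ∎

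### C. Role of the topology

**Theorem 4** *(Topologies that permit a gain).* Consider scalar consensus over a connected undirected topology. If the topology is a tree, then feasible matrices have gain at most one for every problem satisfying Assumptions 1 and 2. Otherwise, there is a problem for which doubly-stochastic matrices have gain strictly greater than one.

*Proof.* See Appendix F. ∎

Unlike Theorem 3, this statement makes no claim about the convergence rate.

## IV. A three-agent example

Take three agents with $H=S=\mathrm{diag}\{1,0,0\}$, and the doubly-stochastic matrix $A=I-\mu L$, where
$$
L=\begin{bmatrix}4&-4&0\\-3&4&-1\\-1&0&1\end{bmatrix}.
$$
With $K=H+L$, the equations $K\Sigma+\Sigma K^\top=S$ and $K^\top\Sigma'+\Sigma'K=S$ have the solutions
$$
\Sigma=\frac1{332}\begin{bmatrix}74&51&41\\51&49&43\\41&43&41\end{bmatrix},\qquad
\Sigma'=\frac1{166}\begin{bmatrix}37&28&18\\28&28&20\\18&20&20\end{bmatrix}.
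$$
Their traces are the integrals in (13) for $A$ and $A^\top$, and the centralized value is $1/2$. Hence
$$
\frac{\mathrm{MSD}(A,\mu)}{\mathrm{MSD}_c}\to\frac{82}{83},\qquad \frac{\mathrm{MSD}(A^\top,\mu)}{\mathrm{MSD}_c}\to\frac{85}{83}.
$$
Three agents therefore suffice to go below (4), although this small network converges more slowly than the fusion center. The product of the two ratios exceeds one, in agreement with (12).

## V. Conclusion

The centralized MSD is a first-order limit for symmetric combination matrices, but not for asymmetric ones. The largest gain is $(\frac14+o(1))\ln\kappa$ for non-expansive matrices and $(1+\sqrt\kappa)/2$ for arbitrary feasible matrices. For doubly-stochastic matrices we have determined its order, $\ln\kappa$, but not the best constant.

The constructions establish what is possible and are not practical design rules. They use agents with a common minimizer, and weights tuned to the step-size and the data statistics. Finding the best matrix for a given problem and topology remains open.

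## Appendix A. Proof of Lemma 1

Fix a Banach limit, that is, a positive, shift-invariant linear functional on bounded sequences that lies between $\liminf$ and $\limsup$. Write $\bar{\mathbb E}[x_i]$ for its value on the sequence $\mathbb Ex_i$. Let $\mathbb I_i$ be the indicator of the event $\|\tilde w_{i-1}\|\le\mu^{1/4}$, and put
$$
T=(S+\theta I)^{-1/2},\qquad \xi_i=Ts_i\mathbb I_i,\qquad S_\mu=\bar{\mathbb E}[s_is_i^\top\mathbb I_i].
$$
The $\xi_i$ are martingale differences whose fourth moments are bounded uniformly in $i$ and $\mu$. Markov's inequality gives $\limsup_i\Pr(\mathbb I_i=0)\le D/\sqrt\mu\to0$. Assumption 2 then yields $S_\mu\to S$. Hence $\bar{\mathbb E}[\xi_i\xi_i^\top]=TS_\mu T\preceq I$ for small $\mu$.

Define
$$
Y_\ell=-\mu^{-1}\bar{\mathbb E}[\tilde w_i\xi_{i-\ell}^\top],\qquad C_\ell=-\mu^{-1}\bar{\mathbb E}[c_i\xi_{i-\ell}^\top],\qquad F_\mu=S_\mu T.
$$
Multiply (5) by $\xi_{i-\ell}^\top$ and apply $\bar{\mathbb E}$. For $\ell=0$, only the term in $s_i$ survives. For $\ell\ge1$, the terms in $s_i$ and $b$ vanish. Shift invariance gives (6).

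For finitely many matrices $\Phi_\ell$, let $\eta_i=\sum_\ell\Phi_\ell\xi_{i-\ell}$ and $\phi^2=\sum_\ell\|\Phi_\ell\|_F^2$. Orthogonality gives $\bar{\mathbb E}\|\eta_i\|^2\le\phi^2$. Burkholder's inequality [16] states that martingale differences $d_j$ satisfy $\mathbb E\|\sum d_j\|^4\le\mathrm{const}\cdot\mathbb E(\sum\|d_j\|^2)^2$. With Minkowski's inequality, it gives $\mathbb E\|\eta_i\|^4=O(\phi^4)$, with a constant independent of $i$, $\mu$, $A$, and the $\Phi_\ell$.

First choose $\Phi_\ell=Y_\ell$ for $\ell\le\ell_0$. Then
$$
\mu\phi^2=-\bar{\mathbb E}[\tilde w_i^\top\eta_i]\le\sqrt D\,\phi.
$$
Letting $\ell_0\to\infty$ proves the first claim in (7).

By Assumption 1, $\|c_i\|$ is both $O(\|\tilde w_i\|)$ and $O(\|\tilde w_i\|^2)$, so $\|c_i\|^{4/3}=O(\|\tilde w_i\|^2)$. Now choose $\Phi_\ell=C_\ell$ for $\ell\le\ell_0$. Hölder's inequality with exponents $4/3$ and $4$ gives
$$
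\mu\phi^2=-\bar{\mathbb E}[c_i^\top\eta_i]=O(D^{3/4}\phi).
$$
Thus $\mu\sum_\ell\|C_\ell\|_F^2=O(D^{3/2}/\mu)=O(\sqrt\mu)$, which completes (7).

Finally, let $\|A\|\le1$ and $Y'_\ell=(A(I-\mu H))^\ell AF$. For $\mu\delta\le1$, (6) implies
$$
\|Y_\ell-Y'_\ell\|_F\le\|F_\mu-F\|_F+\sqrt{\mu\ell}\,\Big(\mu\sum_j\|C_j\|_F^2\Big)^{1/2}.
$$
With $r=1-\theta\mu$, we have $\mu\sum r^{2\ell}\le1/\theta$ and $\mu^2\sum\ell r^{2\ell}\le1/\theta^2$. Therefore $\mu\sum r^{2\ell}\|Y_\ell-Y'_\ell\|_F^2\to0$. Since $r(I-\mu H)=I-\mu H_\theta$, we also have $\mathcal E(A)=\mu\sum r^{2\ell}\|Y'_\ell\|_F^2$. The triangle inequality and (7) give $\mathcal E(A)\le D/\mu+o(1)$. ∎

## Appendix B. Proof of Theorem 1

Any sequence $(\mu,A_\mu)$ violating (10) has $D=O(\mu)$, so it suffices to treat sequences covered by Lemma 1.

Put $m_\ell=U^\top Y_\ell$ and $Q=I-UU^\top$. By (3) and (6),
$$
m_0=U^\top F_\mu,\qquad m_\ell-m_{\ell+1}=\mu U^\top(HY_\ell-C_\ell).
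$$
Write $Y_\ell=Um_\ell+QY_\ell$ and note that $\Psi=(QHU)^\top QHU$. Then (9) gives
$$
\begin{aligned}
2\langle Xm_\ell,U^\top HY_\ell\rangle&=2\langle Xm_\ell,\bar Hm_\ell\rangle+2\langle QHUXm_\ell,QY_\ell\rangle\\
&\le\langle m_\ell,(\bar HX+X\bar H+X\Psi X)m_\ell\rangle+\|QY_\ell\|_F^2\le\|Y_\ell\|_F^2.
\end{aligned}
$$
By convexity of $m\mapsto\langle m,Xm\rangle$,
$$
\langle m_\ell,Xm_\ell\rangle-\langle m_{\ell+1},Xm_{\ell+1}\rangle\le\mu\|Y_\ell\|_F^2+2\mu\|X\|\,\|Y_\ell\|_F\|C_\ell\|_F.
$$
Sum over $\ell$, using $m_\ell\to0$, the Cauchy–Schwarz inequality, and (7). This gives $\langle m_0,Xm_0\rangle\le D/\mu+o(1)$. Let $\mu\to0$ and then $\theta\to0$. Since $FF^\top\to S$, we obtain (10).

We have $U^\top H^2U\preceq\delta\bar H\preceq\kappa\bar H^2$, so $\Psi\preceq(\kappa-1)\bar H^2$. The matrix $X=\bar H^{-1}/(1+\sqrt\kappa)$ therefore satisfies (9), because
$$
\frac2{1+\sqrt\kappa}+\frac{\kappa-1}{(1+\sqrt\kappa)^2}=1.
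$$
Comparison with (4) gives the bound on the gain. ∎

## Appendix C. Proof of Theorem 2

As before, consider a violating sequence. Each MSD appearing in the violated inequality is then $O(\mu)$. For (12), this uses the lower bound of Theorem 1 on the other factor. By Lemma 1, it suffices to bound $\mathcal E$.

In this appendix, $H$, $\bar H$, $\delta$, and $\nu$ refer to $H_\theta\succ0$. The inequality $\delta\le\kappa\nu$ remains valid, and we take $\mu\delta<1$. Put $q=\|\bar H^{-1/2}U^\top F\|_F^2$. As $\mu\to0$ and then $\theta\to0$, $q$ tends to the trace in (4). With $\sigma=1-\mu\delta/2$, it is therefore enough to prove
$$
\mathcal E(A)\ge\frac{\sigma q}{2+\frac12\ln\kappa},\qquad \mathcal E(A)\,\mathcal E(A^\top)\ge\frac{q^2}4-o(1).\tag{15}
$$
For any $H'\succ0$, the matrix $(U^\top H'U)^{-1/2}U^\top H'^{1/2}$ has orthonormal rows. Hence, for every $Z$,
$$
\|(U^\top H'U)^{-1/2}U^\top H'Z\|_F^2\le\langle Z,H'Z\rangle.\tag{16}
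$$

*The logarithmic bound.* Let $Z_\ell=(A(I-\mu H))^\ell AF$ and $\tau=\mu\nu$. Define
$$
x_\ell=\|\bar H^{-1/2}U^\top Z_\ell\|_F,\qquad e_\ell=\|Z_\ell\|_F^2/\nu,\qquad a_\ell=\langle Z_\ell,HZ_\ell\rangle^{1/2}/\nu.
$$
Then $\mathcal E(A)=\tau\sum e_\ell$ and $x_0=\sqrt q$. Moreover,
$$
x_\ell\le\sqrt{e_\ell},\qquad a_\ell\le\sqrt{\kappa e_\ell},\qquad x_\ell-x_{\ell+1}\le\tau a_\ell,\qquad e_\ell-e_{\ell+1}\ge2\sigma\tau a_\ell^2.\tag{17}
$$
The third inequality uses $U^\top A=U^\top$ and (16). The fourth uses $\|A\|\le1$ and $H^2\preceq\delta H$.

Define a convex function $\chi$ and a concave function $\psi$, both zero at the origin, by $\chi'(x)=2\min\{x,1\}$ and
$$
\psi'(e)=\begin{cases}1/2,&0\le e\le1,\\ 1/(2e),&1\le e\le\kappa,\\ 1/\sqrt{\kappa e}-1/(2\kappa),&\kappa\le e\le4\kappa,\\ 0,&e\ge4\kappa.\end{cases}
$$
Then $\chi(x)\ge2x-1$ and $\psi\le1+\frac12\ln\kappa$. We claim that
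$$
2a\min\{\sqrt e,1\}-2\psi'(e)a^2\le e\qquad\text{for }0\le a\le\sqrt{\kappa e}.\tag{18}
$$
On the first two intervals, this follows by completing the square in $a$. On the third, the left side increases with $a$ over the permitted range, and equals $e$ at $a=\sqrt{\kappa e}$. On the fourth, $2a\le2\sqrt{\kappa e}\le e$.

Let $V_\ell=\chi(x_\ell)-\psi(e_\ell)/\sigma$. Convexity of $\chi$, concavity of $\psi$, (17), and (18) give
$$
V_\ell-V_{\ell+1}\le\tau\big[\chi'(x_\ell)a_\ell-2\psi'(e_\ell)a_\ell^2\big]\le\tau e_\ell.
$$
Since $H\succ0$, we have $Z_\ell\to0$ and $V_\ell\to0$. Summation yields
$$
\mathcal E(A)\ge V_0\ge2\sqrt q-(2+\tfrac12\ln\kappa)/\sigma.
$$
This holds for every matrix $F$. Replacing $F$ by $tF$ and optimizing over $t>0$ proves the first part of (15).

*The product bound.* Put $\Delta=I-\mu H$, $\hat A=\Delta^{1/2}A\Delta^{1/2}$, and $\hat F=\Delta^{-1/2}F$. Then $\|\hat A\|<1$ and $\hat A^{\ell+1}\hat F=\Delta^{1/2}Z_\ell$. Hence
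$$
\mu\sum_{\ell\ge0}\|\hat A^\ell\hat F\|_F^2\le\mathcal E(A)+O(\mu),
$$
and likewise for the transposes. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mu\langle\hat F,(I-\hat A)^{-1}\hat F\rangle&=\mu\sum_{\ell\ge0}\big\langle(\hat A^\top)^\ell\hat F,\ \hat A^\ell\hat F+\hat A^{\ell+1}\hat F\big\rangle\\
&\le2\sqrt{(\mathcal E(A)+O(\mu))(\mathcal E(A^\top)+O(\mu))}.
\end{aligned}\tag{19}
$$
To bound the left side from below, let $Z=\Delta^{1/2}(I-\hat A)^{-1}\hat F$ and $H'=H\Delta^{-1}$. Then
$$
(\Delta^{-1}-A)Z=\Delta^{-1}F,\qquad \Delta^{-1}=I+\mu H'.
$$
Multiplication by $U^\top$ gives $\mu U^\top H'Z=U^\top\Delta^{-1}F$. By $\|A\|\le1$ and (16), the left side of (19) equals
$$
\mu\langle Z,(\Delta^{-1}-A)Z\rangle\ge\mu^2\langle Z,H'Z\rangle\ge\|(U^\top H'U)^{-1/2}U^\top\Delta^{-1}F\|_F^2=q-O(\mu).
$$
Both $\mathcal E(A)$ and $\mathcal E(A^\top)$ are at most $\|F\|_F^2/\theta$, so the second part of (15) follows. ∎

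## Appendix D. Proof of Lemma 2

Complete $E$ to an orthonormal basis. In this basis, $W=\mathrm{diag}\{I,W_\perp\}$ with $\|W_\perp\|<1$. Since $HE=EH_0$,
$$
B\triangleq A_\mu(I-\mu H)=\begin{bmatrix}I-\mu K+O(\mu^2)&O(\mu)\\O(\mu)&W_\perp+O(\mu)\end{bmatrix}.
$$
At $\mu=0$, the diagonal blocks have disjoint spectra. The two spectral projectors are therefore analytic in $\mu$ [17, Ch. II]. Their ranges are spanned by the block columns of a matrix with identity diagonal blocks and $O(\mu)$ off-diagonal blocks. This matrix transforms $B$ into
$$
\mathrm{diag}\{I-\mu K+O(\mu^2),\ W_\perp+O(\mu)\},\tag{20}
$$
which proves the rate in (14).

The same computation with $H=0$ places $N-1$ eigenvalues of $A_\mu$ strictly inside the unit circle. Together with $A_\mu\mathbb 1=A_\mu^\top\mathbb 1=\mathbb 1$, this proves feasibility.

From (20) and $A_\mu\to W$, we obtain in the original basis
$$
\mu\sum_\ell(B^\ell A_\mu)^\top B^\ell A_\mu\to E\Pi E^\top,\qquad\Pi=\int_0^\infty e^{-tK^\top}e^{-tK}dt.
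$$
Here $b=c_i=0$ in (5), and the noise is white. Hence
$$
\frac N\mu\mathrm{MSD}(A_\mu,\mu)\to\mathrm{Tr}(\Pi E^\top SE)=\Pi_{j_0j_0},\qquad \frac N\mu\mathrm{MSD}_c=\frac{u_{j_0}^2}{2\nu},
$$
which gives the first limit in (14).

Write $x\perp\mathbb 1$ as $x=Ea+y$, with $a\perp u$ and $E^\top y=0$. Then
$$
\|A_\mu x\|^2\le\|x\|^2-(1-\|W_\perp\|^2)\|y\|^2-2\mu a^\top La+O(\mu\|y\|\|x\|+\mu^2\|x\|^2).
$$
If $L+L^\top$ is positive definite on $u^\perp$, the two negative terms absorb the remainder for small $\mu$, so $\|A_\mu\|\le1$. The last claim holds because $W$ is positive on self-loops and on links within clusters. ∎

## Appendix E. Proof of Theorem 3

We construct reduced models and apply Lemma 2 with gateways.

In parts (a) and (b), $H_0=vv^\top$, $v^\top z=0$, and the condition number exceeds one. Such a model is brought to the required coordinates as follows. Choose an orthonormal basis beginning with $\pm v/\|v\|$ and $\pm z/\|z\|$, with signs that make all coordinates of $u$ nonnegative. The condition number is then $u_1^{-2}$. Replace $(u,L)$ by $(Ou,OLO^\top)$, where $O$ is orthogonal and close to $I$. Choose $O$ so that $Ou$ has positive entries with rational squares, and first entry at least $u_1$. The condition number does not increase, and $g$ and $\alpha$ change arbitrarily little.

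**Part (a).** Put $\varrho=\sqrt{\kappa-1}$, $u=(1,0,0)^\top$, and $v=(1,\varrho,0)^\top$. Then $\nu=1$ and $\|H_0\|=\kappa$. For $\eta>0$, let
$$
K=\begin{bmatrix}1&\varrho&0\\\varrho&a&1/\eta\\0&\eta c&d\end{bmatrix},\qquad L=K-vv^\top.
$$
The first row and column of $L$ vanish, and
$$
\det(\lambda I-K)=(\lambda-1)[(\lambda-a)(\lambda-d)-c]-\varrho^2(\lambda-d).
$$
This can be made equal to any monic cubic. Evaluation at $\lambda=1$ determines $d$, and division by $\lambda-1$ then determines $a$ and $c$, independently of $\eta$. Choose the roots $\sqrt\kappa$, $\Lambda$, $2\Lambda$, with $\Lambda>\kappa$.

The lower $2\times2$ block of $L$ has trace $\mathrm{Tr}K-\kappa>0$ and determinant $(a-\varrho^2)d-c=\det K>0$. Its eigenvalues therefore have positive real parts.

The eigenvector of $K$ for the eigenvalue $\lambda$ has the form
$$
r_\lambda=\big(1,\ (\lambda-1)/\varrho,\ \eta\zeta_\lambda\big)^\top,
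$$
with $\zeta_\lambda$ independent of $\eta$. Note that $v^\top r_\lambda=\lambda$. Set
$$
z=\frac{\Lambda r_{\sqrt\kappa}-\sqrt\kappa\,r_\Lambda}{\Lambda-\sqrt\kappa},
$$
so that $u^\top z=1$ and $v^\top z=0$. Let $\eta\to0$ and then $\Lambda\to\infty$. The component of $e^{-tK}z$ along $r_\Lambda$ has bounded amplitude and decays at rate $\Lambda$, so it vanishes in $L^2$. Consequently,
$$
\int_0^\infty\|e^{-tK}z\|^2dt\to\frac1{2\sqrt\kappa}\Big(1+\frac{(\sqrt\kappa-1)^2}{\kappa-1}\Big)=\frac1{1+\sqrt\kappa}.
$$
Thus $g\to(1+\sqrt\kappa)/2$, while $\alpha=\sqrt\kappa$. Three paths joined by a triangle of gateways form a tree plus one link.

**Part (b).** Fix $\omega>0$ and an odd $n\ge3$. For $1\le j,k\le n$, put
$$
\lambda_j=e^{j\omega},\qquad v_j=\sqrt{\lambda_j},\qquad L_{jk}=\mathrm{sign}(j-k)\,v_jv_k.
$$
The matrix $L$ is skew-symmetric. Since $n$ is odd, it annihilates the unit vector $u$ with $u_j\propto(-1)^{j+1}/v_j$. We have
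$$
\nu=(u^\top v)^2=\Big(\sum_j\lambda_j^{-1}\Big)^{-1},\qquad\delta=\sum_j\lambda_j,\qquad\ln(\delta/\nu)=n\omega+O(1),
$$
where constants may depend on $\omega$ but not on $n$. The matrix $K=vv^\top+L$ is lower triangular with eigenvalues $\lambda_j$, so $\alpha=\lambda_1/\nu>1$.

If $Kr=\lambda_jr$ with $r\ne0$, then $(v^\top r)^2=r^\top Kr>0$. We can therefore choose $z$ so that
$$
y(t)\triangleq v^\top e^{-tK}z=\sum_j\lambda_je^{-\lambda_jt}-\delta e^{-\lambda_nt}.
$$
Then $v^\top z=y(0)=0$. The trajectory $p(t)=e^{-tK}z$ satisfies $\frac d{dt}\|p\|^2=-2y^2$ and $\frac d{dt}u^\top p=-(u^\top v)y$. Integrating these identities in (13) gives
$$
g=\frac{\big(\int_0^\infty y\,dt\big)^2}{4\int_0^\infty ty^2dt}.
$$
Here $\int y\,dt=n-\delta/\lambda_n=n-O(1)$. In $L^2(t\,dt)$, the last term of $y$ has norm $\delta/(2\lambda_n)=O(1)$, while the sum has squared norm
$$
\sum_{j,k}\frac{\lambda_j\lambda_k}{(\lambda_j+\lambda_k)^2}=\sum_{j,k}\frac1{4\cosh^2((j-k)\omega/2)}\le n\Big(\frac14+\frac1\omega\Big).
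$$
The last step compares each row sum with an integral. Hence $g\ge(1-o(1))\,n\omega/(4+\omega)$ as $n\to\infty$.

Take $\omega=\varepsilon$, and take the largest odd $n$ with $\delta/\nu\le\kappa$. Finally, add a small positive multiple of $I-uu^\top$ to $L$. This produces a reduced model with $L+L^\top$ positive definite on $u^\perp$, and changes $g$ and $\alpha$ arbitrarily little.

**Part (c).** Let $n\ge3$ and $\vartheta=\pi/(2n)$. For $1\le j\le n$, put $f_j=\cot^2(j\vartheta)$ and $p_j=\cos^2(j\vartheta)$. Use clusters $0,\ldots,n-1$, of sizes $N_0=1$ and $N_j=\lceil2^jn^2f_j\rceil$. Since $n^{-2}\le f_j\le n^2$ for $1\le j<n$,
$$
2^jn^2\le T_j\triangleq N_j/f_j\le2^{j+1}n^2,\qquad N+\sum_{j=1}^{n-1}T_j\le\Theta\triangleq2^{n+2}n^4.\tag{21}
$$
Agent $0$ has unit curvature and is the only noisy agent. All other curvatures are zero. Define $K$ by requiring $\mathrm{col}\{\sqrt{N_j}\,x_j\}$ to evolve under $-K$ when
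$$
\dot x_0=f_1(x_1-x_0)-x_0,\qquad N_j\dot x_j=f_{j+1}x_{j+1}+(f_j-f_{j+1})x_0-f_jx_j\quad(1\le j<n).\tag{22}
$$
Without the curvature term $-x_0$, this system fixes constant vectors and conserves $\sum N_jx_j$. Hence $Lu=L^\top u=0$. The couplings are nonnegative and irreducible. The Perron–Frobenius theorem therefore gives the eigenvalue conditions, and the realization is doubly stochastic.

We must estimate $\int\|e^{-tK}z\|^2dt=\sum_jN_j\|x_j\|_{L^2}^2$ for the initial condition $x(0)=(1,0,\ldots,0)^\top$. System (22) is the backward equation of the following Markov chain:

- From state $0$, it moves to $1$ at rate $f_1$ and is killed at rate $1$.
- In state $j\ge1$, it waits for an exponential time of mean $T_j$. It then moves to $j+1$ with probability $f_{j+1}/f_j$, and otherwise to $0$.

Thus $x_j(t)$ is the probability of being at $0$ at time $t$ when starting from $j$. It is also the probability density of the lifetime from $j$.

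Starting from $0$, the chain reaches $k\ge1$ with probability $f_k/(1+f_k)=p_k$. Upward moves have unit length. Hence, starting from $j\ge1$, the highest state visited is $k\ge j$ with probability $\pi_{jk}=(p_k-p_{k+1})/p_j$.

Split the density $x_j$ according to this highest state. Given the sequence of visited states, the lifetime is a sum of independent exponential times, one of which has mean $T_k$. The $k$-th part of $x_j$ therefore has integral $\pi_{jk}$ and supremum at most $\pi_{jk}/T_k$. Its $L^2$ norm is at most $\pi_{jk}/\sqrt{T_k}$.

For $1\le j\le k<n$, we have $\sqrt{f_j}/p_j=2/\sin(2j\vartheta)$ and $\sin(2j\vartheta)\ge\sin\vartheta$. The latter gives
$$
p_k-p_{k+1}=\sin\vartheta\,\sin((2k+1)\vartheta)\le2(k-j+1)\,\vartheta\sin(2j\vartheta).
$$
The triangle inequality and (21) now yield
$$
\sqrt{N_j}\,\|x_j\|_{L^2}\le\frac{\sqrt{f_j}}{p_j}\sum_{k=j}^{n-1}(p_k-p_{k+1})\sqrt{\frac{T_j}{T_k}}\le4\vartheta\sum_{m\ge0}(m+1)2^{(1-m)/2}=O(1/n).
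$$
For $x_0$, the part with highest state $0$ is $e^{-(1+f_1)t}$, whose norm is at most $\vartheta$. The other parts have total norm at most $1/n$, because $T_k\ge n^2$. Thus $\sum_jN_j\|x_j\|_{L^2}^2=O(1/n)$. Since $(u^\top z)^2=\nu=1/N$, we obtain $g\ge c_1n$ for an absolute constant $c_1>0$.

It remains to secure the rate. Starting from $0$, the chain spends mean time $1$ at state $0$ and mean time $f_jT_j=N_j$ at state $j$. From any other state, it reaches $0$ in mean time at most $\sum T_j$. By (21), all mean lifetimes are at most $\Theta$. These lifetimes are the row sums of the inverse of the negated generator, which is a nonnegative matrix. The eigenvalue of $K$ with smallest real part is real by Perron–Frobenius, and is therefore at least $1/\Theta$.

Put $r=\lceil1/\varepsilon\rceil$. Append a cluster of $r\Theta$ noise-free agents, each of curvature $1/\Theta$, joined to agent $0$ by a symmetric coupling of small positive strength. The enlarged model has
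$$
\delta=1,\qquad \nu=\frac{1+r}{N+r\Theta}\in\Big[\frac1\Theta,\ \frac{1+r}{r\Theta}\Big],
$$
so its condition number is at most $\Theta$. As the coupling tends to zero, the integral in (13) tends to its previous value, and $\min\mathrm{Re}\,\lambda(K)\to1/\Theta$. The limiting values satisfy
$$
g\ge\frac{c_1n}{1+r}\ge\frac{c_1\varepsilon n}3,\qquad\alpha\ge\frac r{1+r}>1-\varepsilon.
$$
Choose the largest $n$ with $\Theta\le\kappa$, and then a sufficiently small coupling. ∎

## Appendix F. Proof of Theorem 4

On a tree, $A-A^\top$ is skew-symmetric, is supported on the links, and has zero row sums by (3). Removing leaves one at a time shows that $A=A^\top$. Theorem 2 then applies.

Now suppose that the topology contains a cycle. Split the cycle into three nonempty arcs, and extend the arcs to a partition of the agents into three connected clusters. Take $z=(1,0,0)^\top$ and $H_0=zz^\top$.

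Let $\tilde L=\tilde L_s+\omega\tilde C$. Here $\tilde L_s$ is the Laplacian of the three cycle links between clusters, with positive weights. The skew-symmetric matrix $\tilde C$ has entries $+1$ along the oriented cycle and $-1$ against it. For small $|\omega|$, Lemma 2 gives doubly-stochastic matrices, with
$$
K=K_s+\omega C,\qquad K_s=H_0+E^\top\tilde L_sE\succ0,\qquad C=E^\top\tilde CE\ne0.
$$
Their gain is $1/(2\,\mathrm{Tr}\,\Sigma)$, where $K\Sigma+\Sigma K^\top=zz^\top$.

Since $K_su=(u^\top z)z$, we have $\mathrm{Tr}\,\Sigma=\frac12z^\top K_s^{-1}z=\frac12$ at $\omega=0$. Differentiating the Lyapunov equation at that point gives
$$
\frac d{d\omega}\mathrm{Tr}\,\Sigma=-\mathrm{Tr}(K_s^{-1}C\Sigma).
$$
It suffices to choose the weights so that this derivative is nonzero.

Work in an orthonormal eigenbasis of $K_s$, with eigenvalues $\lambda_a$. Then $\Sigma_{ab}=z_az_b/(\lambda_a+\lambda_b)$ and $u_a\propto z_a/\lambda_a$. Since $C$ is skew-symmetric and $Cu=0$, there is $t\ne0$ such that $C_{ab}=tz_c/\lambda_c$ for each cyclic permutation $(a,b,c)$ of $(1,2,3)$. Hence
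$$
\mathrm{Tr}(K_s^{-1}C\Sigma)=t\,\frac{z_1z_2z_3}{\lambda_1\lambda_2\lambda_3}\sum_{\rm cyc}\frac{\lambda_b-\lambda_a}{\lambda_b+\lambda_a}=-t\,\frac{z_1z_2z_3}{\lambda_1\lambda_2\lambda_3}\prod_{\rm cyc}\frac{\lambda_b-\lambda_a}{\lambda_b+\lambda_a}.
$$
By the Vandermonde formula, this is nonzero exactly when $z$, $K_sz$, and $K_s^2z$ are linearly independent.

In the cluster basis, these vectors are independent when the weight between clusters $1$ and $3$ is zero, because $K_s$ is then tridiagonal with nonzero off-diagonal entries. They remain independent when that weight is small and positive. A small $\omega$ of the appropriate sign then gives $\mathrm{Tr}\,\Sigma<\frac12$, and so $g>1$. ∎
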